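# On the tolerances for which the sum formula for enlargements of monotone operators holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Csetnek characterized, by a closedness condition, the validity for all ε ≥ 0 of a sum formula for enlargements of two maximal monotone operators. We ask which sets can be the set of tolerances ε at which such a formula holds. For the ε-subdifferential, validity at one positive tolerance implies validity at all larger ones. For the enlargement of Burachik, Iusem and Svaiter, and operators whose domains meet, the sets which occur in a separable Banach space of dimension at least two are exactly the coanalytic subsets of $[0,+\infty)$. On the real line, and in reflexive spaces under an interior point condition, they are exactly the closed subsets containing 0. Subdifferentials suffice to realize all these sets. For the formula of Boţ and Csetnek, every coanalytic set also occurs in $\mathbb R^4$ with operators having only one representative function.

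**Key Words.** monotone operator, enlargement, Fitzpatrick function, sum formula, coanalytic set

**AMS subject classification.** 47H05, 46N10, 54H05

## 1 Introduction and motivation

Much of the usefulness of the ε-subdifferential comes from its exact calculus. Let $f,g$ be proper, convex and lower semicontinuous functions on a Banach space $X$ whose domains meet. By [9, Theorem 1], the formula

$$\partial_\varepsilon(f+g)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}g(x)\big)\quad\text{for all }x\in X\tag{1}$$

holds for every $\varepsilon\ge0$ if and only if $\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$ is weak* closed.

For a monotone operator $S:X\rightrightarrows X^*$ with graph $G(S)$, the usual substitute for the ε-subdifferential is the enlargement introduced in [8],

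$$S^\varepsilon(x)=\{x^*\in X^*:\langle x^*-y^*,y-x\rangle\le\varepsilon\text{ for all }(y,y^*)\in G(S)\}.$$

The direct analogue of (1) for maximal monotone operators $S,T$ is

$$(S+T)^\varepsilon(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}(x)+T^{\varepsilon_2}(x)\big)\quad\text{for all }x\in X.\tag{2}$$

At $\varepsilon=0$ it says that $S+T$ is maximal monotone. Its validity for all ε amounts to an exact formula for the Fitzpatrick function of the sum. That problem goes back to [13], and counterexamples and positive cases can be found in [2–4].

Boţ and Csetnek [6] (see also [11]) considered the enlargements attached to arbitrary representative functions $h_S,h_T$ and, for a suitable function $h$ built from them, the formula

$$(S+T)_h^\varepsilon(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S_{h_S^*}^{\varepsilon_1}(x)+T_{h_T^*}^{\varepsilon_2}(x)\big)\quad\text{for all }x\in X.\tag{3}$$

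They proved that (3) holds for every $\varepsilon\ge0$ if and only if a closedness-type regularity condition is fulfilled.

These results concern either $\varepsilon=0$ or all tolerances at once. This paper asks what the formula at some tolerances implies about the others: *which sets can be the set of those ε for which the formula holds?* We know of no earlier treatment of this question for (2) or (3).

In Section 2 we observe that (1) passes from a positive tolerance to every larger one. In Section 3 we prove that under a regularity condition the set of tolerances for (2) is closed, and that every closed set containing 0 occurs already on the real line. The main result is in Section 4. Without a regularity condition, every coanalytic set occurs for two subdifferentials in the plane, simultaneously for (2) and for a natural instance of (3) (Theorem 9). In separable spaces no other set occurs. Thus the set of tolerances need not be Borel, and no single value of ε can be omitted from the characterization in [6]. Finally, we give examples for (3) which no change of representative functions can repair (Theorem 11).

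## 2 Tolerances for the ε-subdifferential

Throughout, $X$ is a nonzero real Banach space. We denote by $\delta_C$ the indicator function of a set $C$ and by $f^*$ the conjugate of a function $f$, and we write $t^+=\max\{t,0\}$. A continuous affine function $a\le f+g$ is said to *split* if $a=a_1+a_2$ with continuous affine functions $a_1\le f$ and $a_2\le g$.

**Proposition 1** *Let $f,g$ be proper, convex and lower semicontinuous with $\operatorname{dom}(f)\cap\operatorname{dom}(g)\neq\emptyset$, and suppose that (1) holds for some $\varepsilon>0$. Then it holds for every larger tolerance. If, moreover, $f+g-x^*$ is unbounded above on $\operatorname{dom}(f+g)$ for every $x^*\in X^*$, then it holds for every tolerance.*

**Proof.** Put $F=f+g$ and let $x\in\operatorname{dom}(F)$. An element $x^*$ belongs to the left side of (1) if and only if $a=F(x)-\varepsilon+\langle x^*,\cdot-x\rangle$ is a minorant of $F$. It belongs to the right side if and only if this function splits. Hence (1) fails at a tolerance exactly when that tolerance is a value of $F-a$ for some nonsplitting minorant $a$.

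Suppose that $\varepsilon'>\varepsilon$ is such a value and put $\mu=\inf(F-a)$. The finite values of $F-a$ form an interval, since $F$ is continuous on each segment in its domain. If $\varepsilon>\mu$, then ε is one of these values, a contradiction. If $\varepsilon\le\mu$, choose $y$ with $F(y)-a(y)\le\mu+\varepsilon$ and put $t=F(y)-a(y)-\varepsilon\in[0,\mu]$. Then $a+t$ is a nonsplitting minorant and $(F-a-t)(y)=\varepsilon$, again a contradiction.

Under the additional hypothesis, any nonsplitting minorant would make (1) fail at arbitrarily large tolerances. So there is none. ■

**Example 2** Let $\tau>0$ and $F(t)=t^2+\delta_{[-\sqrt\tau,\sqrt\tau]}(t)$. On $\mathbb R^2$ take $g=\delta_{\mathbb R\times\{0\}}$ and define $f$ by $f^*(\eta,\rho)=\max\{F^*(\eta),e^\rho\}$. Then $f(\cdot,0)=F$ and

$$\operatorname{epi}(f^*)+\operatorname{epi}(g^*)=\{(\eta,\rho,r):r\ge F^*(\eta),\ r>0\}.$$

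The nonsplitting minorants are those vanishing on $\mathbb R\times\{0\}$. Thus (1) holds if and only if $\varepsilon>\tau$.

**Remark 1** Proposition 1 is elementary and serves as a point of comparison. Related characterizations of duality, in which only small tolerances are tested, appear in [12].

## 3 Monotone operators and closed sets of tolerances

Put $c(x,x^*)=\langle x^*,x\rangle$. For a monotone operator $S$ with nonempty graph let

$$\gamma_S(x,x^*)=\sup_{(y,y^*)\in G(S)}\langle x^*-y^*,y-x\rangle .$$

The convex function $\varphi_S=c+\gamma_S$ is the *Fitzpatrick function* of $S$. We have $\gamma_S=0$ on $G(S)$, and $\gamma_S\ge0$ when $S$ is maximal monotone.

A *representative function* of a maximal monotone operator $S$ is a convex, norm lower semicontinuous function $h_S\ge c$ which equals $c$ on $G(S)$. The function $(x,x^*)\mapsto h_S^*(x^*,x)$ is then representative too. The largest representative function is $\psi_S=\operatorname{cl}\operatorname{co}(c+\delta_{G(S)})$, and $\psi_S^*(x^*,x)=\varphi_S(x,x^*)$ (see [6, 10]).

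From now on $S,T$ are maximal monotone and $\operatorname{dom}(S)\cap\operatorname{dom}(T)\ne\emptyset$. The objects in (3) are defined by

$$(h_S\Box_2h_T)(x,x^*)=\inf_{u^*\in X^*}\{h_S(x,u^*)+h_T(x,x^*-u^*)\},\qquad h(x,x^*)=(h_S\Box_2h_T)^*(x^*,x),$$

$$(S+T)^\varepsilon_h(x)=\{x^*:h(x,x^*)\le\langle x^*,x\rangle+\varepsilon\},\qquad S^\varepsilon_{h_S^*}(x)=\{x^*:h_S^*(x^*,x)\le\langle x^*,x\rangle+\varepsilon\}.$$

We denote by $\mathcal E(S,T)$ and $\mathcal E(h_S,h_T)$ the sets of those $\varepsilon\ge0$ for which (2), respectively (3), holds. The right side of (2) is denoted by $\Sigma^\varepsilon(x)$. It is also the right side of (3) for $h_S=\psi_S$ and $h_T=\psi_T$.

The regularity condition of [6] is the following.

$(RC)$ The set $\{(a^*+b^*,u^{**},v^{**},r):h_S^*(a^*,u^{**})+h_T^*(b^*,v^{**})\le r\}$ and its weak* closure have the same intersection with $X^*\times\{(x,x):x\in X\}\times\mathbb R$.

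By [6, Theorem 11], $(RC)$ is equivalent to $\mathcal E(h_S,h_T)=[0,+\infty)$. It holds for all representative functions when $\operatorname{dom}(S)\cap\operatorname{int}\operatorname{dom}(T)\neq\emptyset$ ([6, Corollary 12]). In reflexive spaces it implies that $S+T$ is maximal monotone ([6, Theorem 10]).

**Lemma 3** *(i) For $h_S=\psi_S$ and $h_T=\psi_T$ one has $\Sigma^\varepsilon\subseteq(S+T)_h^\varepsilon\subseteq(S+T)^\varepsilon$. If*

$$(S+T)^\varepsilon\subseteq\Sigma^{\varepsilon'}\quad\text{whenever }0\le\varepsilon<\varepsilon',\tag{4}$$

*then $\mathcal E(\psi_S,\psi_T)=\mathcal E(S,T)$.*

*(ii) Let $Q:X\to\mathbb R^n$ be linear, continuous and onto. Let $f,g$ be proper, convex and lower semicontinuous functions on $\mathbb R^n$ whose subdifferentials have a common domain point. Replacing $f,g$ by $f\circ Q,g\circ Q$ preserves $\mathcal E(\partial f,\partial g)$, property (4), and the validity of (1).*

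**Proof.** (i) The first inclusion is [6, (8)], which needs no regularity. Since $\psi_S\Box_2\psi_T\le c$ on $G(S+T)$, we have $h\ge\varphi_{S+T}$, and this gives the second. Under (4),

$$(S+T)^\varepsilon\subseteq\bigcap_{\varepsilon'>\varepsilon}(S+T)_h^{\varepsilon'}=(S+T)_h^\varepsilon,$$

so (2) and (3) are the same formula.

(ii) One has $\partial_\varepsilon(f\circ Q)=Q^*(\partial_\varepsilon f)Q$, and $(Q^*RQ)^\varepsilon=Q^*R^\varepsilon Q$ for every monotone $R$ with nonempty graph. Indeed, translating $y$ along $\ker Q$ in the defining inequalities forces $x^*$ into the range of $Q^*$. The assertion follows because $Q^*$ is injective. ■

A subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and *coanalytic* if its complement is analytic. Countable unions of analytic sets are analytic, as are continuous images of Borel subsets of Polish spaces. Every analytic set is the projection of a $G_\delta$ subset of $[0,1]\times\mathbb R$, and some analytic sets are not Borel (see [15, Section 14]).

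**Proposition 4** *If $X$ is separable, then $\mathcal E(S,T)$ and $\mathcal E(h_S,h_T)$ are coanalytic.*

**Proof.** Let $B_n$ be the closed ball of radius $n$ in $X^*$, with its compact metrizable weak* topology. On $X\times B_n$ the function $c$ is continuous, while the Fitzpatrick functions, $h$, $h_S^*$ and $h_T^*$ are lower semicontinuous.

In the Polish space $X\times B_n\times[0,+\infty)$, the condition $x^*\in(S+T)^\varepsilon(x)$ therefore defines a closed set. The condition $x^*\in\Sigma^\varepsilon(x)$ means that

$$\gamma_S(x,u^*)+\gamma_T(x,x^*-u^*)\le\varepsilon\quad\text{for some }m\in\mathbb N\text{ and }u^*\in B_m.$$

By compactness of $B_m$, it defines an $F_\sigma$ set. The difference of the two sets is Borel. Projecting onto the last coordinate and taking the union over $n$, we see that $[0,+\infty)\setminus\mathcal E(S,T)$ is analytic. The same argument applies to (3). ■

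Under the regularity condition much more is true.

**Proposition 5** *If $(RC)$ holds for $\psi_S,\psi_T$, then $\mathcal E(S,T)$ is closed. If in addition $X$ is reflexive, then $0\in\mathcal E(S,T)$.*

**Proof.** By [6, Theorem 11], the graph of $\Sigma^\varepsilon$ is $\{h-c\le\varepsilon\}$. Write $\gamma=\gamma_{S+T}$. Then $\varepsilon\notin\mathcal E(S,T)$ if and only if

$$\gamma(z)\le\varepsilon<(h-c)(z)\quad\text{for some }z\in X\times X^*.$$

For $\varepsilon=0$, such a point $z$ also excludes all small tolerances. For $\varepsilon>0$ it suffices to show that the first inequality can be made strict.

Suppose that $\gamma(z)=\varepsilon>0$ and take $w\in G(S+T)$ with $c(z-w)<0$. For $z_t=(1-t)z+tw$ with $0<t<1$, the convexity of $\varphi_{S+T}$ gives

$$\gamma(z_t)\le(1-t)\gamma(z)+t(1-t)c(z-w)<\varepsilon.$$

By lower semicontinuity, $(h-c)(z_t)>\varepsilon$ for small $t$. This proves closedness. The last assertion follows from [6, Theorem 10]. ■

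**Remark 2** In nonreflexive spaces an interior point condition does not force $S+T$ to be maximal monotone ([5, 17]). By Proposition 5, in every such counterexample (2) fails for all sufficiently small ε.

**Theorem 6** *For every closed set $E\subseteq[0,+\infty)$ containing 0 there are continuous convex functions $f,g:X\to\mathbb R$ with $\mathcal E(\partial f,\partial g)=E$.*

**Proof.** By Lemma 3(ii) we may take $X=\mathbb R$. Consider numbers $0<\alpha_i<1$ and $0\le\kappa_i<1-\alpha_i$, for $i\in\mathbb Z$. Divide $\mathbb R$ into consecutive intervals which are alternately *long*, of length 2, and *short*, the $i$-th short one having length $2\alpha_i$.

For $\tau\in\{-1,0,1\}$, let $P_\tau$ be equal on each long interval to its midpoint, and on the $i$-th short interval to its midpoint plus $\tau\kappa_i$. This step function is nondecreasing. After its jumps are filled in, it is the subdifferential of a finite convex function, and $|y^*-y|\le1$ on its graph. Take $S=P_1$ and $T=P_{-1}$, so that $S+T=2P_0$.

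Fix $x$. Put $p_\tau(y)=\min\{y^*(y-x):y^*\in P_\tau(y)\}$ and let $q_\tau$ be the greatest convex minorant of $p_\tau$. For $\xi_0\in P_\tau(x)$ we have $p_\tau\ge\xi_0(\cdot-x)$, so $q_\tau$ is finite and $q_\tau(x)=0$. For $\ell(y)=\xi(y-x)-\varepsilon$, the definition of the enlargement and the sandwich theorem give

$$\xi\in(S+T)^\varepsilon(x)\iff\ell\le2q_0,\qquad \xi\in\Sigma^\varepsilon(x)\iff\ell\le q_1+q_{-1}.\tag{5}$$

We compute $q_\tau$ on $[x,+\infty)$. The other half-line is treated by the reflection $(y,y^*)\mapsto(-y,-y^*)$, which produces staircases with the same pairs $(\alpha_i,\kappa_i)$ and reverses τ.

The right endpoints of the long intervals divide $[x,+\infty)$ into *blocks*. On this half-line $p_\tau(y)\ge\pi(y):=(y-1)(y-x)$, with equality at the ends of the blocks. Since π is convex, the greatest convex minorants of $p_\tau$ on the separate blocks join to a convex function. The functions obtained on the two half-lines also join convexly at $x$, because both dominate $\xi_0(\cdot-x)$. So $q_\tau$ can be computed block by block. Moreover, on $(x,+\infty)$ the function $p_\tau$ is affine on each step, is left continuous and jumps upward. Hence only its values at $x$ and at the ends of the steps matter.

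Consider the first block. If it contains no end of a step in its interior, then $q_\tau$ is a chord of π there. Otherwise it has the form $[x,w+2]$, where $w$ is the right end of a short interval. The linear interpolant of $p_\tau$ at $x,w,w+2$ is convex, by monotonicity, and depends affinely on τ. In both cases $q_1+q_{-1}=2q_0$ on this block.

Every other block has the form $[w-2\alpha,w+2]$, where $(\alpha,\kappa)$ is one of the given pairs and $d:=w-x>2\alpha$. Let χ be the affine function agreeing with π at the ends of the block. Then

$$\chi(x)=-(d-2\alpha)(d+2),\qquad D_\tau:=\chi(w)-p_\tau(w)=4\alpha-(1-\alpha+\tau\kappa)d.$$

On the block, $q_\tau$ is affine on either side of $w$, agrees with χ at the ends, and satisfies $q_\tau(w)=\chi(w)-D_\tau^+$. As $D_1+D_{-1}=2D_0$, the functions $q_1+q_{-1}$ and $2q_0$ differ on the block exactly when $D_1<0<D_{-1}$, that is, when

$$d\in W:=\Big(\frac{4\alpha}{1-\alpha+\kappa},\frac{4\alpha}{1-\alpha-\kappa}\Big).$$

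Notice that $W\subseteq(2\alpha,+\infty)$. Let $\kappa>0$. We estimate from both sides the set of tolerances at which this block makes (2) fail.

First, for $d\in W$ take $\ell=2\chi-2D_0^+$. Then $\ell\le2q_0$ on the block, and also outside it because χ is a secant of $q_0$. On the other hand, $\ell(w)>(q_1+q_{-1})(w)$. By (5), formula (2) fails at

$$e(d):=2(d-2\alpha)(d+2)+2\big(4\alpha-(1-\alpha)d\big)^+.$$

The function $e$ is continuous and strictly increasing on $W$. So $e(W)$ is an open interval containing

$$\varepsilon_\alpha:=e\Big(\frac{4\alpha}{1-\alpha}\Big)=\frac{8\alpha(1+\alpha)^2}{(1-\alpha)^2}.$$

Second, suppose that $\ell\le2q_0$ and that ℓ exceeds $q_1+q_{-1}$ somewhere on the block. Then $d\in W$, and ℓ exceeds $q_1+q_{-1}$ at $w$. The affine function $2\chi-\ell$ is nonnegative at both ends of the block, and at $w$ it is smaller than $D_{-1}<2\kappa d$. Its slope therefore has modulus at most $\kappa d/\alpha$. Evaluating at $x$, we get

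$$|\varepsilon-2(d-2\alpha)(d+2)|\le2\kappa d+\kappa d^2/\alpha,\qquad d\in W.\tag{6}$$

For fixed α, the set of all ε satisfying (6) for some $d$ shrinks to $\varepsilon_\alpha$ as $\kappa\downarrow0$.

Now let $O=(0,+\infty)\setminus E$. If $O$ is empty, take all $\kappa_i=0$. Otherwise write each point of $O$ as $\varepsilon_\alpha$ with $\alpha\in(0,1)$, and choose $\kappa>0$ so small that (6) implies $\varepsilon\in O$. Countably many of the corresponding open intervals $e(W)$ cover $O$. Use their pairs, with repetitions if necessary, as the family $(\alpha_i,\kappa_i)_{i\in\mathbb Z}$. Then (2) fails exactly on $O$. ■

**Corollary 7** *In each of the following classes, the sets $\mathcal E(S,T)$ are exactly the closed subsets of $[0,+\infty)$ containing 0:*

*(i) the pairs of maximal monotone operators on a given nonzero reflexive space with $\operatorname{dom}(S)\cap\operatorname{int}\operatorname{dom}(T)\ne\emptyset$;*

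*(ii) the pairs of maximal monotone operators on $\mathbb R$ whose domains meet.*

**Proof.** Part (i) follows from Proposition 5 and Theorem 6. On $\mathbb R$ the domains are intervals, so (i) applies unless they meet in a single point $x_0$. In that case $(S+T)(x_0)=\mathbb R$. Hence $(S+T)^\varepsilon=S+T$, and (2) holds for all ε. ■

## 4 Coanalytic sets of tolerances

The planar examples are obtained by modifying a parabola along countably many chords. Let $(a_j,\theta_j,r_j)_{j\in J}$ be an at most countable family with $a_j\in\mathbb R$, $0<\theta_j\le1$ and $0\le r_j\le\theta_j$. Assume that only finitely many $\theta_j$ exceed any given positive number. We call $j$ a *chord*, with center $a_j$ and interval $I_j=[a_j-\theta_j,a_j+\theta_j]$. The chord is *permanent* if $r_j=0$ and *transient* if $r_j>0$.

Let $\mathcal A$ consist of these triples together with all triples $(a,0,0)$, $a\in\mathbb R$. Define

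$$k(\eta,\rho)=\sup_{(a,\theta,r)\in\mathcal A}\Big\{\frac{\eta^2-(\eta-a)^2+\theta^2}{2}+r\rho\Big\}+\delta_{(-\infty,0]}(\rho).$$

The expression in braces is affine in $(\eta,\rho)$. Put

$$f=k^*,\qquad g=\delta_{\mathbb R\times\{0\}},\qquad S=\partial f,\qquad T=\partial g.\tag{7}$$

A triple is *active* at $(\eta,\rho)$, where $\rho\le0$, if it attains the supremum. Comparison with $(\eta,0,0)$ shows that an active triple satisfies

$$|\eta-a|\le\theta,\qquad0\le-r\rho\le\theta^2/2.\tag{8}$$

Given $x,\xi\in\mathbb R$, we shall always write $x=u-v$, $\xi=u+v$, $d_j=a_j-u$ and

$$b_j:=\max_{\eta\in I_j}(\xi-\eta)(a_j-x)=v^2-d_j^2+\theta_j|d_j+v|,$$

$$\gamma:=\sup\{(\xi-\eta)(a-x):(a,\theta,0)\text{ is active at }(\eta,\rho)\text{ for some }\rho\le0\}.$$

**Lemma 8** *Suppose that some triple with $r=0$ is active somewhere. Then the domains of $S$ and $T$ meet. Both sides of (2) are empty outside $\mathbb R\times\{0\}$, and their values are invariant under addition of $\{0\}\times\mathbb R$. Moreover:*

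*(i) $(\xi,0)\in(S+T)^\varepsilon(x,0)$ if and only if $\gamma\le\varepsilon$;*

*(ii) if $\gamma\le\varepsilon$, and $b_j+\theta_j^2/2\le\varepsilon$ for all but finitely many transient $j$, then $(\xi,0)\in\Sigma^\varepsilon(x,0)$;*

*(iii) if $(\xi,0)\in\Sigma^\varepsilon(x,0)$, then $(b_j-\varepsilon)/r_j$ is bounded above over those transient $j$ whose interval meets the interval of no other chord.*

**Proof.** The set $\mathcal A$ is closed, and locally in $(\eta,\rho)$ the supremum may be restricted to a compact part of it. By the formula for the subdifferential of a maximum over a compact set ([14, Theorem VI.4.4.2]), $\partial k(\eta,\rho)$ is the convex hull of the points $(a,r)$ coming from active triples. For $\rho=0$ the cone $\{0\}\times[0,+\infty)$ has to be added.

We have $S=(\partial k)^{-1}$. Since all $r$ are nonnegative, the elements $(t,0)\in\partial k(\eta,\rho)$ are exactly the convex combinations of points coming from active triples with $r=0$. Also $T^\varepsilon=T$ for all ε, and $T(x,0)=\{0\}\times\mathbb R$. This gives the preliminary assertions and (i).

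Further, $(\xi,0)\in\Sigma^\varepsilon(x,0)$ if and only if $(\xi,-C)\in S^\varepsilon(x,0)$ for some $C\in\mathbb R$. By the description of $\partial k$, this means that $C\ge0$ and

$$(\xi-\eta)(a-x)-(C+\rho)r\le\varepsilon\quad\text{whenever }(a,\theta,r)\text{ is active at }(\eta,\rho).\tag{9}$$

For the triples with $r=0$, condition (9) says that $\gamma\le\varepsilon$. For a transient chord $j$, its left side is at most $b_j+\theta_j^2/2-Cr_j$, by (8). Taking $C$ large proves (ii). If $I_j$ meets no other interval, then $j$ is active at $(a_j\pm\theta_j,0)$, and (9) gives $b_j-Cr_j\le\varepsilon$. This proves (iii). ■

We come to the main result. In its proof, transient chords accumulating at a point $u$ obstruct the formula once $|v|$ reaches a prescribed level. Permanent chords accumulating at the same point remove the obstruction above that level, so a single tolerance is excluded.

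**Theorem 9** *Let $X$ be a Banach space of dimension at least two and let $E\subseteq[0,+\infty)$ be coanalytic. There are proper, convex and lower semicontinuous functions $f,g$ on $X$ such that the domains of $S=\partial f$ and $T=\partial g$ meet and*

$$\mathcal E(S,T)=\mathcal E(\psi_S,\psi_T)=E.$$

*If $0\in E$, they can be chosen so that, in addition, (1) holds for every $\varepsilon\ge0$.*

**Proof.** By Lemma 3 it suffices to work in $\mathbb R^2$ and to obtain $\mathcal E(S,T)=E$, property (4) and the last assertion. We use (7). Put $B=[0,+\infty)\setminus E$.

*Step 1: the chords.* If $0\in B$, introduce for each $n\ge1$ the two *special* chords

$$(-4^{-n},\ 4^{-n}/2,\ 0)\qquad\text{and}\qquad(0,\ 2^{-n},\ 8^{-n}).$$

Their intervals lie in $[-1/2,1/2]$. The permanent ones are pairwise disjoint and lie in $(-\infty,0)$.

The set $\Lambda=\{\sqrt\varepsilon:\varepsilon\in B,\ \varepsilon>0\}$ is analytic. If it is empty, we add no further chords. Otherwise write $\Lambda=\bigcup_{m\in\mathbb N}\Lambda_m$, where the $\Lambda_m$ are nonempty, analytic and relatively compact in $(0,+\infty)$, and put $M_m=\sup\Lambda_m$. Choose a continuous map $\beta:\mathbb N^{\mathbb N}\to\Lambda$ which sends the sequences beginning with $m$ onto $\Lambda_m$.

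A *node* is a nonempty finite sequence $s$ of natural numbers. We denote its length by $|s|$, its first term by $s_1$, and the set of its infinite extensions by $[s]$. Number the nodes by distinct positive integers $n(s)$ and put

$$\lambda_s^-=(1-2^{-|s|})\inf\beta([s]),\qquad\lambda_s^+=(1+2^{-|s|})\sup\beta([s]).$$

Both numbers are positive and finite. Along the initial segments of $\sigma\in\mathbb N^{\mathbb N}$, both tend to $\beta(\sigma)$.

We construct nondegenerate compact intervals $V_s\subseteq U_s$ with a common midpoint $u_s$. Choose the intervals $U_{(m)}$ so that $U_{(m)}$ has distance at least $1+M_m$ from all the others and from $(-\infty,0]$. Suppose that $U_s$ has been chosen. For a small $\omega_s>0$, attach to $s$

- a permanent chord with $a=u_s-\omega_s$ and $\theta=\omega_s^2/\lambda_s^+$;
- a transient chord with $a=u_s+\omega_s$, $\theta=\omega_s^2/\lambda_s^-$ and $r=\theta^2/2$.

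Choose first $\omega_s$ and then $V_s$ so small that, with $d=a-u$, the following conditions hold.

(a) The radius of $U_s$ is at least $2\omega_s$ and that of $V_s$ is at most $2^{-|s|}\omega_s$. Both chords satisfy $\theta\le\min\{\omega_s/4,1/n(s)\}$.

(b) For $u\notin U_s$, both chords satisfy $d^2/\theta-|d|\ge n(s)+M_{s_1}$.

(c) For $u\in V_s$, the permanent chord satisfies $d^2/\theta-|d|\ge\sup\beta([s])$.

(d) For $u\in V_s$, the transient chord satisfies $d^2/\theta+|d|+n(s)\theta\le\inf\beta([s])$.

Such a choice is possible. Indeed, $\theta=O(\omega_s^2)$, and in (b) the number $|d|$ is at least half the radius of $U_s$. At $u=u_s$ the left sides in (c) and (d) tend to $\lambda_s^+$ and $\lambda_s^-$ as $\omega_s\downarrow0$. So for small $\omega_s$ these inequalities are strict at $u_s$, and they persist nearby. Finally, choose pairwise disjoint intervals $U_{(s,m)}\subseteq V_s$, $m\in\mathbb N$, and continue.

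By (a), the intervals of the two chords of $s$ lie in $\operatorname{int}(U_s)\setminus V_s$, on opposite sides of $V_s$. Each therefore has a neighborhood meeting the interval of no other chord. Consequently all permanent intervals, including the special ones, are pairwise disjoint, and none contains a limit of centers of transient chords.

*Step 2: computation of γ.* Let $Z$ be the complement of the union of the interiors of the permanent intervals. Fix $\eta\ne0$. For all sufficiently negative ρ, every transient chord contributes at most $\eta^2/2$ to the supremum defining $k$. Indeed, $\rho\le-1$ suffices for the chords attached to nodes, and η lies in only finitely many special intervals.

Hence $(\eta,0,0)$ is active for some ρ when $\eta\in Z\setminus\{0\}$, and it is never active when $\eta\notin Z$. Likewise, each permanent chord is active, for some ρ, at both ends of its interval. Since $[0,1)\subseteq Z$, Lemma 8 applies, and (8) gives

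$$\gamma=\max\Big\{v^2-\operatorname{dist}(u,Z)^2,\ \sup_{i\text{ permanent}}b_i\Big\}.\tag{10}$$

*Step 3: formula (2) fails on $B$.* Let $\varepsilon=\beta(\sigma)^2$. Take $v=\beta(\sigma)$, and let $u$ be the common point of the intervals $V_s$, where $s$ runs through the initial segments of σ.

Every permanent chord $i$ satisfies $d_i^2/\theta_i-|d_i|\ge v$. For the initial segments of σ this is (c). For the other nodes with $s_1=\sigma_1$ it is (b). For all remaining chords it follows from $|d_i|\ge1+M_{\sigma_1}$ and $\theta_i\le1$. Thus $b_i\le v^2$, and (10) gives $\gamma\le\varepsilon$.

For the transient chord $j$ of an initial segment $s$ of σ, condition (d) yields

$$b_j-\varepsilon\ge\theta_j\big(v-|d_j|-d_j^2/\theta_j\big)\ge n(s)\theta_j^2=2n(s)r_j.$$

By Lemma 8(i) and (iii), formula (2) fails at ε.

If $0\in B$, take $u=v=0$. Then $b_i\le0$ for all permanent $i$, so $\gamma=0$. The special transient chords give $k(0,\rho)>0$ for every $\rho\le0$. Hence no triple with $r=0$ is active at a point $(0,\rho)$. It follows that $(0,0)\notin(S+T)(0,0)=\Sigma^0(0,0)$, and (2) fails at 0.

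*Step 4: formula (2) fails only on $B$.* Suppose that $\gamma\le\varepsilon$ and $(\xi,0)\notin\Sigma^\varepsilon(x,0)$. By Lemma 8(ii), there is a sequence of distinct transient chords $j$ with

$$v^2-d_j^2+\theta_j|d_j+v|+\theta_j^2/2>\varepsilon.\tag{11}$$

Along it $\theta_j\to0$ and the $d_j$ are bounded. We may therefore assume that $a_j\to a$. By Step 1, $a$ belongs to no permanent interval. From (10) and (11),

$$v^2-(a-u)^2\ge\varepsilon\ge\gamma\ge v^2-\operatorname{dist}(u,Z)^2.$$

So $a$ is a nearest point of $Z$ to $u$. If $u$ were outside $Z$, such a point would be an end of a permanent interval. We conclude that

$$a=u,\qquad\varepsilon=\gamma=v^2.\tag{12}$$

In particular, failure can occur only when $\varepsilon=\gamma$, which proves (4). Relations (10)–(12) also give

$$|v|\le d_i^2/\theta_i+|d_i|\quad\text{for every permanent }i,\tag{13}$$

$$|v|>d_j^2/\theta_j-|d_j|-\theta_j/2\quad\text{along the chosen sequence.}\tag{14}$$

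If infinitely many chords of the sequence are special, then $0\in B$ and $u=0$. Applying (13) to the special permanent chords gives $|v|\le3\cdot4^{-n}$ for all $n$. Thus $\varepsilon=0\in B$.

Otherwise the sequence involves infinitely many nodes. By (b) and (14), $u\in U_s$ for all but finitely many of them. Intervals of incomparable nodes are disjoint, so these nodes are initial segments of a single $\sigma\in\mathbb N^{\mathbb N}$. Moreover, $u\in V_s$ for every initial segment $s$ of σ.

Along these segments $\omega_s\to0$, and (a) gives $|d|/\omega_s\to1$ for both chords of $s$. Hence $d\to0$ and $d^2/\theta\to\beta(\sigma)$ for both. Now (13) gives $|v|\le\beta(\sigma)$, while (14) gives $|v|\ge\beta(\sigma)$. Thus $\varepsilon=\beta(\sigma)^2\in B$, and we have proved that $\mathcal E(S,T)=E$.

*Step 5: formula (1).* If $0\in E$, there are no special chords, and $k(\eta,\cdot)$ attains its minimum at $-1$ for every η. Therefore

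$$\operatorname{epi}(f^*)+\operatorname{epi}(g^*)=\{(\eta,\rho,t):k(\eta,-1)\le t\}.$$

This set is closed, so (1) holds for all ε by [9, Theorem 1]. ■

Together with Proposition 4, this gives the classification.

**Corollary 10** *Let $X$ be a separable Banach space of dimension at least two and let $E\subseteq[0,+\infty)$. The following statements are equivalent:*

*(i) $E$ is coanalytic;*

*(ii) $E=\mathcal E(S,T)$ for some maximal monotone operators $S,T$ on $X$ whose domains meet;*

*(iii) $E=\mathcal E(h_S,h_T)$ for some such operators and some representative functions $h_S,h_T$.*

**Remark 3** Taking $E=[0,+\infty)\setminus\{\varepsilon_0\}$, we obtain two subdifferentials in the plane for which (3), with $\psi_S$ and $\psi_T$, holds at every tolerance except a prescribed $\varepsilon_0$. Condition $(RC)$ fails for this pair, so no tolerance can be omitted from [6, Theorem 11]. One can also take for $E$ the nonnegative rationals, or a coanalytic set which is not Borel. By Corollary 7, the dimension two is optimal for (2).

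In Theorem 9 with $0\in E$, formula (3) holds at every tolerance if one uses the representative functions $f(x)+f^*(x^*)$ and $g(x)+g^*(x^*)$, since it then reduces to (1) ([6, Corollary 13]). The last result shows that a good choice of representative functions need not exist.

We use the following known fact (see [7] and [1, Section 5]). For a nonempty closed convex subset $K$ of a Hilbert space, each of the operators $\partial\delta_K^*$ and $\partial\delta_K$ has exactly one representative function.

**Theorem 11** *For every coanalytic set $E\subseteq[0,+\infty)$ there are maximal monotone operators $S,T$ on $\mathbb R^4$ whose domains meet, which have unique representative functions $h_S,h_T$, and for which $\mathcal E(h_S,h_T)=E$. In a Hilbert space with an orthonormal basis of the cardinality of the continuum, the same holds for every subset $E$ of $[0,+\infty)$.*

**Proof.** Let $H$ be a Hilbert space and let $\Gamma=\bigcap_{n\ge1}O_n$, where the sets $O_n\subseteq H\times H$ are open and decreasing. Put $\theta_n(a)=\min\{1/n,\operatorname{dist}(a,(H\times H)\setminus O_n)\}$. For $\eta\in H\times H$ and $\rho\in\mathbb R$ define

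$$k(\eta,\rho)=\frac12\|\eta\|^2+\frac12\sup_{a,n}\Big(\theta_n(a)^2\Big(1+\frac\rho n\Big)-\|\eta-a\|^2\Big)^++\delta_{(-\infty,0]}(\rho).$$

On $\{\rho\le0\}$ this is the supremum of $\frac12\|\eta\|^2$ and of continuous affine functions. So $k$ is convex and lower semicontinuous.

For $\rho\le-N$ the terms with $n\le N$ vanish and the others are at most $N^{-2}$. If $\eta\notin O_N$, the others vanish as well. If $\eta\in\Gamma$, the term with $a=\eta$ and $n>|\rho|$ is positive. Hence

$$\inf_\rho k(\eta,\rho)=\tfrac12\|\eta\|^2,\quad\text{with attainment if and only if }\eta\notin\Gamma.\tag{15}$$

In $X=H\times H\times\mathbb R^2$ consider $K=\{(\eta,\rho,\omega):k(\eta,\rho)+\omega\le0\}$. Let $S$ be obtained from $\partial\delta_K^*$ by exchanging the second primal and the second dual coordinate. This is a partial inverse in the sense of [16]. The exchange is a linear isometry preserving $c$. Therefore $S$ is maximal monotone and its only representative function is

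$$h_S(x,x^*)=\delta_K^*(x_1,x_2^*,x_3,x_4)+\delta_K(x_1^*,x_2,x_3^*,x_4^*).$$

Let $T=\partial\delta_L$, where $L=\{(t,t,0,1):t\in H\}$. Its only representative function is $h_T=c+\delta_{G(T)}$. By uniqueness, the right side of (3) is $S^\varepsilon(x)+T(x)$, and $\gamma_S=h_S-c$.

Take $x=(t,t,0,1)$. The class of $x^*$ modulo $T(x)$ is determined by $\zeta=(x_1^*+x_2^*)/2$. By (15), $\delta_K^*(t,x_2^*,0,1)=\frac12\|t\|^2+\frac12\|x_2^*\|^2$. The minimum of $(h_S-c)(x,x^*)$ over $x_4^*$ is therefore

$$\|t-\zeta\|^2+\tfrac14\|x_1^*-x_2^*\|^2+\Big(k\big((x_1^*,t),x_3^*\big)-\tfrac12\|(x_1^*,t)\|^2\Big).$$

Using (15) again, the infimum over the whole class equals $\|t-\zeta\|^2$, and it is attained if and only if $(\zeta,t)\notin\Gamma$.

It follows that $(h_S\Box_2h_T)(x,x^*)$ equals $\|t\|^2+\|\zeta\|^2+x_4^*$ for $x\in L$, and $+\infty$ otherwise. Direct conjugation shows that $h$ is this same function. So the left side of (3) is described by $\|t-\zeta\|^2\le\varepsilon$. The right side omits precisely the points with $\|t-\zeta\|^2=\varepsilon$ and $(\zeta,t)\in\Gamma$. We obtain

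$$[0,+\infty)\setminus\mathcal E(h_S,h_T)=\{\|t-\zeta\|^2:(\zeta,t)\in\Gamma\}.$$

The domains of $S$ and $T$ meet as soon as $(t,t)\notin\Gamma$ for some $t$.

Put $B=[0,+\infty)\setminus E$. If $B$ is analytic, take $H=\mathbb R$ and a $G_\delta$ set $\Gamma_0\subseteq[0,1]\times\mathbb R$ whose projection onto the second coordinate is $\{\sqrt\varepsilon:\varepsilon\in B\}$. Then $\Gamma=\{(t+\lambda,t):(t,\lambda)\in\Gamma_0\}$ has the required properties.

For arbitrary $B$, let $H$ have an orthonormal basis $(e_\varepsilon)_{\varepsilon\ge0}$ and take $\Gamma=\{((1+\sqrt\varepsilon)e_\varepsilon,e_\varepsilon):\varepsilon\in B\}$. This set is closed, hence $G_\delta$, and does not contain $(0,0)$. ■

**Remark 4** The second assertion of Theorem 11 shows that separability cannot be dropped from the statement about $\mathcal E(h_S,h_T)$ in Proposition 4.
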